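\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\eta_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Corrected Basin of Attraction for Kernel Unmixing\\
by Variable Projection, With a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable projection loss for unmixing point spread functions (PSFs)
at known locations is considered. Michelena, Ferreira Da Costa and
Picheral stated an explicit radius on which this loss is strongly convex
under noise. Their theorem is shown to be vacuous as printed and false
in its intended reading. A corrected radius is established for the same
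model, for every sample size, and is also expressed through coherence
and Lipschitz constants. The proof takes less than a page and needs no
formula or bound for the derivative of the pseudo-inverse. Without
noise, the radius is positive exactly when a strong basin exists. An
example shows that the radius and the noise threshold cannot be improved
by more than absolute factors.
\end{abstract}

\noindent\textbf{Index Terms---}PSF unmixing; variable projection;
separable least squares; strong convexity; coherence

\section{Introduction}

In PSF unmixing, several groups of spikes are observed together, each
blurred by its own kernel, and the kernel shapes and spike amplitudes
are sought. A typical instance is a spectrum whose lines have known
wavelengths and species-dependent widths. The variable projection method
(VarPro)~\cite{GP,RW} eliminates the amplitudes and leaves a non-convex
loss in the shapes. One then asks how far from the true shapes this loss
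stays strongly convex.

Michelena, Ferreira Da Costa and Picheral first studied this question
for noiseless joint least squares~\cite{SSP}. In~\cite[Theorem~1]{MFP},
they state a radius for VarPro with noise. Its sketched proof combines a
Hessian formula, Weyl's inequality and three auxiliary lemmas. Their
later work~\cite{MFP26} treats general separable models around a
minimizer whose Hessian is assumed positive definite. It bounds the
variation of the joint Hessian using three derivatives of the
dictionary, then transfers that bound to VarPro through the derivative
of the fitted amplitudes. For the related problem of locating spikes
from Fourier samples, a VarPro basin that depends on the weakest source
is obtained in~\cite{KFL}.

This paper revisits~\cite[Theorem~1]{MFP}. \emph{We do not prove the
radius stated there, because it is incorrect.} The printed hypothesis is
never satisfied, and once the evident misprint is repaired the
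conclusion fails (Proposition~\ref{prop:false}). Two quantities are
missing: the amplitude of the weakest group, and the angle between the
kernels and their derivatives. Theorem~\ref{thm:main} accounts for both
and gives a conclusion of the same kind, namely strong convexity on an
explicit $\ell_\infty$ ball around the ground truth, with noise. It uses
two derivatives of the kernel and no large-sample condition.

Comparing the squared velocity of the residual along a path with its
acceleration is a standard idea~\cite{Chavent,TAL}. It is also known
that the projected Hessian is a restriction of the joint
one~\cite{RW}, \cite[Eq.~(2.19)]{MFP26}, and weighting the nonlinear
parameters by the amplitudes is in the spirit of~\cite{FC}. The
simplification here is to treat the derivative of the fitted amplitudes
as an arbitrary vector and absorb it into a normalization. It then never
has to be estimated, and no two Hessians have to be compared.

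Section~\ref{sec:problem} fixes the model. Section~\ref{sec:result}
states the corrected radius and its coherence form, which are proved in
Section~\ref{sec:proof}. Section~\ref{sec:examples} gives the
counterexamples and the sharpness example; the proofs of
Section~\ref{sec:proof} do not depend on it.

\section{Problem Formulation}\label{sec:problem}

\paragraph*{Signal and measurement model.}
We use the model of~\cite{MFP}. Let $\Theta$ be an interval and
$g(\theta,t)$ a kernel of class $\mathcal C^2$ in $\theta\in\Theta$,
with $a$-th derivative $\partial_a g$ in $\theta$. Group
$i\in\{1,\dots,p\}$ has $M_i$ spikes at known locations $t_{i,\ell}$.
These $M=\sum_i M_i$ distinct locations form the set $\mathcal T$. For
uniformly spaced instants $u_1,\dots,u_N$ covering $I=[-T/2,T/2]$, put
$\partial_a\mathbf g(\theta,t)=[\partial_a g(\theta,u_n-t)]_{n=1}^N$.
For $\theta\in\Theta^p$ and $a\in\{0,1,2\}$, let
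$G_a(\theta)\in\R^{N\times M}$ have columns
$\partial_a\mathbf g(\theta_i,t_{i,\ell})$, ordered by group. The
observation is
\[
  x=x^\star+w,\qquad x^\star=G_0(\theta^\star)\eta^\star,\qquad
  \eta^\star=(\eta_1^\star,\dots,\eta_p^\star),\quad
  \eta_i^\star\in\R^{M_i}.
\]
As in~\cite{MFP}, $G_0$ has full column rank on $\Theta^p$. We write
$G_a^\star=G_a(\theta^\star)$, and $\norm{\cdot}$ denotes the Euclidean
or spectral norm.

\paragraph*{The variable projection method.}
The fitted amplitudes, the residual and the loss are
\[
  \eta(\theta)=G_0(\theta)^+x,\qquad
  r(\theta)=x-G_0(\theta)\eta(\theta),\qquad
  \Loss(\theta)=\tfrac1{2N}\norm{r(\theta)}^2 .
\]
All three are $\mathcal C^2$ by the rank assumption, and $G_0^\top r=0$.
The ball
$B_\infty(\theta^\star,\eps)=\{\theta\in\Theta^p:
\norm{\theta-\theta^\star}_\infty\le\eps\}$
is a \emph{strong basin of attraction} if
$\nabla^2\Loss\succeq\xi\,\mathrm{Id}$ on it for some $\xi>0$.

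\section{Strong Convexity of the VarPro Loss}\label{sec:result}

\subsection{Preliminaries}

For $v\in\R^p$, write
$V=\operatorname{diag}(v_1\mathrm{Id}_{M_1},\dots,v_p\mathrm{Id}_{M_p})$.
Then $\norm V=\norm v_\infty$, and for $a\in\{0,1\}$ the derivative of
$G_a$ in the direction $v$ is $G_{a+1}V$.

\paragraph*{Conditioning.}
Let $\emin=\min_i\norm{\eta_i^\star}$, and let $\sigma\ge0$ be any
constant such that
\begin{equation}\label{eq:sigma}
  \norm{G_0^\star h+G_1^\star V\eta^\star}
  \ge\sigma\,\norm{(h,V\eta^\star)}
  \qquad\text{for all }h\in\R^M,\ v\in\R^p .
\end{equation}
For instance, $\sigma^2$ may be the smallest eigenvalue of the Gramian
of $[G_0^\star,G_1^\star]$.

\paragraph*{Lipschitz continuity.}
Fix a convex set $\Omega\subseteq\Theta^p$ containing $\theta^\star$,
and constants such that
\[
  \norm{G_1}\le K_1,\qquad \norm{[G_1,G_2]}\le K_2
  \qquad\text{on }\Omega .
\]
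They exist whenever $\Omega$ is compact. By the mean value inequality,
$G_0$ is $K_1$-Lipschitz and $[G_0,G_1]$ is $K_2$-Lipschitz on $\Omega$
for the $\ell_\infty$ distance. If $\emin>0$, taking $h=0$
in~\eqref{eq:sigma} shows that $\sigma\le\min(K_1,K_2)$.

\paragraph*{Coherence and total coherence.}
These notions are needed only for Corollary~\ref{cor:coherence}. Let
$\Delta$ be the minimal separation of $\mathcal T$. We adapt the
coherence of~\cite{MFP} in two ways. Correlations between derivatives of
different orders are kept, as in~\cite{SSP}. They are also taken at the
actual locations, since sampled correlations are not shift invariant.
For $a\in\{0,1\}$, let
$\Phi_a(\theta,t)=[\partial_a\mathbf g(\theta,t),
\partial_{a+1}\mathbf g(\theta,t)]\in\R^{N\times2}$ and
\begin{gather*}
  \bar\mu_a(\theta,\theta',\delta)
  =\max\big\{\norm{\Phi_a(\theta,t)^\top\Phi_a(\theta',t')}:
   t,t'\in\mathcal T,\ |t-t'|\ge\delta\big\},\\
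  \bar{\mathcal C}_a(\theta,\theta')
  =2\sum_{k\ge1}\bar\mu_a(\theta,\theta',k\Delta),\qquad
  \bar{\mathcal S}_a(\theta_1,\dots,\theta_p)
  =\max_i\sum_{j=1}^p\bar{\mathcal C}_a(\theta_i,\theta_j),
\end{gather*}
where an empty maximum is zero.

\subsection{Radius of Convergence}

\begin{theorem}[Corrected radius]\label{thm:main}
Assume $4K_2\norm w<\sigma^2\emin$, and set
\begin{equation}\label{eq:radius}
  \eps_0=\frac{\sigma^2\emin-4K_2\norm w}
              {2K_2\,(\sigma\emin+2K_1\norm{\eta^\star})}>0 .
\end{equation}
Then, for every $\eps\in[0,\eps_0)$, one has
$\nabla^2\Loss\succeq\xi\,\mathrm{Id}$ on
$\Omega\cap B_\infty(\theta^\star,\eps)$, where
\[
  \xi=\frac{\emin}{N}\big(\sigma^2\emin-4K_2\norm w\big)
      \Big(1-\frac{\eps}{\eps_0}\Big)>0 .
\]
\end{theorem}

Since $\sigma\le\min(K_1,K_2)$ and $\emin\le\norm{\eta^\star}$,
\begin{equation}\label{eq:simple}
  \frac{\sigma^2\emin-4K_2\norm w}{6K_1K_2\norm{\eta^\star}}
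  \le\eps_0\le\frac16 .
\end{equation}
Hence, with $\Omega=B_\infty(\theta^\star,1/6)$, the whole ball
$B_\infty(\theta^\star,\eps)$ is a strong basin of attraction.

\begin{corollary}[Coherence form]\label{cor:coherence}
Suppose that $\bar\mu_1(\cdot,\theta',0)$ is $\bar C_\mu$-Lipschitz and
$\bar{\mathcal C}_1(\cdot,\theta')$ is $\bar C_\Delta$-Lipschitz for
every $\theta'\in\Theta$. Define
\begin{align*}
  \Lambda_-&=\min_{i,\ell}\lambda_{\min}\big(
    \Phi_0(\theta_i^\star,t_{i,\ell})^\top
    \Phi_0(\theta_i^\star,t_{i,\ell})\big)
    -\bar{\mathcal S}_0(\theta^\star),\\
  \Lambda_+&=\max_i\bar\mu_1(\theta_i^\star,\theta_i^\star,0)
    +\bar{\mathcal S}_1(\theta^\star)
    +\tfrac13(\bar C_\mu+p\bar C_\Delta).
\end{align*}
If $4\sqrt{\Lambda_+}\norm w<\Lambda_-\emin$, then
$B_\infty(\theta^\star,\eps)$ is a strong basin of attraction whenever
\[
  0\le\eps<\frac{\Lambda_-\emin-4\sqrt{\Lambda_+}\,\norm w}
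                {6\Lambda_+\norm{\eta^\star}} .
\]
\end{corollary}

The unit of $\theta$ can be chosen freely, which gives a form closer to
that of~\cite{MFP}. Suppose
$G_a^{\star\top}G_a^\star\succeq l_a\mathrm{Id}$ with $l_a>0$ for
$a=0,1$, and $\norm{G_a}^2\le L_a$ on $\Omega$ for $a=1,2$. Let $c$ be
the cosine of the smallest angle between the ranges of $G_0^\star$ and
$G_1^\star$, and put $Q=(L_2+L_1l_1/l_0)^{1/2}$. Measuring $\theta$ in
units of $\tau=(l_0/l_1)^{1/2}$ replaces $G_a$ by $\tau^aG_a$, so that
$\sigma^2=(1-c)l_0$, $K_1=\tau\sqrt{L_1}$ and $K_2=\tau^2Q$ are
admissible. In the original unit, \eqref{eq:simple} gives the radius
\[
  \frac{(1-c)\,l_1\,\emin-4Q\norm w}{6Q\sqrt{L_1}\,\norm{\eta^\star}}
\]
within $\Omega$, whenever this number is positive. As in~\cite{MFP}, the
numerator weighs the smallest eigenvalue of the first-derivative Gramian
against the noise. The factors $1-c$ and $\emin$ are the two quantities
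missing there.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\theta\in\Omega\cap B_\infty(\theta^\star,\eps)$ and $v\ne0$, and
let dots denote derivatives at $\theta$ in the direction $v$.
Differentiating $r=x-G_0\eta$ gives
\[
  -\dot r=G_0\dot\eta+G_1V\eta,\qquad
  -\ddot r=G_0\ddot\eta+2G_1V\dot\eta+G_2V^2\eta .
\]
The second derivative of $\frac12\norm r^2$ is
$\norm{\dot r}^2+\langle r,\ddot r\rangle$, and $G_0^\top r=0$ removes
$\ddot\eta$. What remains is a curvature term and a residual term:
\begin{equation}\label{eq:hessian}
  N\,v^\top\nabla^2\Loss(\theta)\,v
  =\norm{G_0\dot\eta+G_1V\eta}^2
   -\langle r,\,2G_1V\dot\eta+G_2V^2\eta\rangle .
\end{equation}
The pair $(\dot\eta,V\eta^\star)$ is nonzero and linear in $v$, so we
may rescale $v$ to obtain
\begin{equation}\label{eq:normal}
  \norm{(\dot\eta,V\eta^\star)}=1,\qquad\text{and then}\qquad
  \emin\norm V\le\emin\norm v\le\norm{V\eta^\star}\le1 .
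\end{equation}
Nothing else about $\dot\eta$ will be used. Put
\[
  s=\sigma-K_2\eps,\qquad
  q=K_2\big(\norm w+K_1\norm{\eta^\star}\eps\big)/\emin .
\]
As $\eps<\eps_0\le\sigma/(2K_2)$, we have $0<s\le\sigma\le K_2$. By the
definitions of $\eps_0$ and $\xi$,
\begin{equation}\label{eq:margin}
  s^2-4q\ \ge\ \sigma^2-2\sigma K_2\eps-4q\ =\ N\xi/\emin^2\ >\ 0 .
\end{equation}

\paragraph*{The fit is close to the ground truth.}
Since $[G_0,G_1]$ is $K_2$-Lipschitz, \eqref{eq:sigma} gives
\begin{equation}\label{eq:lower}
  \norm{G_0\dot\eta+G_1V\eta^\star}\ge s,\qquad
  \norm{G_0h}\ge s\norm h\quad\text{for all }h\in\R^M .
\end{equation}
Let $d=\eta-\eta^\star$. The vectors $r$ and $G_0d$ are orthogonal.
Their sum is $w+(G_0^\star-G_0)\eta^\star$, whose norm is at most
$\norm w+K_1\eps\norm{\eta^\star}=q\emin/K_2$. Therefore
\begin{equation}\label{eq:fit}
  \norm r\le\frac{q\emin}{K_2},\qquad
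  \norm d\le\frac{q\emin}{K_2s}\le\emin ,
\end{equation}
where the last step uses $q<s^2\le K_2s$.

\paragraph*{The curvature term.}
By~\eqref{eq:normal}, \eqref{eq:lower} and~\eqref{eq:fit},
\[
  \norm{G_0\dot\eta+G_1V\eta}\ge s-K_2\norm V\norm d\ge s-q/s>0 .
\]

\paragraph*{The residual term.}
By~\eqref{eq:normal} and~\eqref{eq:fit},
$\norm{V\eta}\le\norm{V\eta^\star}+\emin\norm V\le2\norm{V\eta^\star}$,
so $\norm{(2\dot\eta,V\eta)}\le2$. Hence
\[
  |\langle r,\,2G_1V\dot\eta+G_2V^2\eta\rangle|
  \le\norm r\,K_2\norm V\,\norm{(2\dot\eta,V\eta)}\le2q .
\]

Inserting both bounds in~\eqref{eq:hessian}, and then
using~\eqref{eq:margin} and~\eqref{eq:normal}, we get
\[
  N\,v^\top\nabla^2\Loss(\theta)\,v\ \ge\ (s-q/s)^2-2q\ \ge\ s^2-4q
  \ \ge\ N\xi/\emin^2\ \ge\ N\xi\norm v^2 .
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:coherence}]
We use the block form of Gershgorin's argument~\cite{FV}. Up to the
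order of its columns, $[G_a,G_{a+1}](\theta)$ consists of $M$ blocks
$A_k=\Phi_a(\theta_i,t_{i,\ell})$, one per spike. For $z=(z_k)$ with
$z_k\in\R^2$, the inequality
$2\norm{z_k}\norm{z_{k'}}\le\norm{z_k}^2+\norm{z_{k'}}^2$ gives
\[
  \Big|\,\Big\|\sum_kA_kz_k\Big\|^2-\sum_k\norm{A_kz_k}^2\Big|
  \le\norm z^2\max_k\sum_{k'\ne k}\norm{A_k^\top A_{k'}}
  \le\bar{\mathcal S}_a(\theta)\norm z^2 .
\]
The last step holds because, on either side of a spike, the $n$-th
nearest spike of any given group is at distance at least $n\Delta$.
Taking $a=0$ and $\theta=\theta^\star$ shows that
$\sigma=\sqrt{\Lambda_-}$ is admissible. Taking $a=1$ gives
$\norm{[G_1,G_2]}^2\le\max_i\bar\mu_1(\theta_i,\theta_i,0)
+\bar{\mathcal S}_1(\theta)$.
Both $\bar\mu_1$ and $\bar{\mathcal C}_1$ are symmetric in their two
shape arguments, hence Lipschitz in each, so this bound is at most
$\Lambda_+$ on $\Omega=B_\infty(\theta^\star,1/6)$. Apply
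Theorem~\ref{thm:main} and~\eqref{eq:simple} with
$K_1=K_2=\sqrt{\Lambda_+}$.
\end{proof}

\section{Counterexamples and Sharpness}\label{sec:examples}

\paragraph*{The original statement.}
In~\cite{MFP}, the kernel is also even in $t$, with
$\partial_ag(\theta,\cdot)\in L^1\cap L^2$, and the coherences are
\[
  \mu_a(\theta,\theta',\delta)=\sup_{|t|\ge\delta}
  |\partial_a\mathbf g(\theta,0)^\top\partial_a\mathbf g(\theta',t)|,
  \qquad
  \mathcal C_a(\theta,\theta')=2\sum_{k\ge1}\mu_a(\theta,\theta',k\Delta).
\]
With $\nu_{a,i}=\mu_a(\theta_i^\star,\theta_i^\star,\Delta)$, the
constants of that paper are
\begin{gather*}
  \lambda_{\min,a}=\tfrac12\min_i
    \{\nu_{a,i}-\mathcal C_a(\theta_i^\star,\theta_i^\star)\},\qquad
  \lambda_{\max,a}=\max_i
    \{\nu_{a,i}+\mathcal C_a(\theta_i^\star,\theta_i^\star)\},\\
  \Lambda_{\min,a}=\tfrac12\min_i\nu_{a,i}
    -\max_i\sum_j\mathcal C_a(\theta_i^\star,\theta_j^\star),\qquad
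  \alpha^\star=\frac{\lambda_{\max,0}(C_\mu+2pC_\Delta)
    +2\Lambda_{\min,1}(C_\mu+C_\Delta)}{\lambda_{\max,0}^2},\\
  \beta^\star=\frac{\lambda_{\min,0}(C_\mu+C_\Delta)
    +\lambda_{\max,2}(C_\mu+2C_\Delta)}
    {2(\lambda_{\min,0}^3\lambda_{\min,2})^{1/2}},\qquad
  \gamma^\star=\frac{C_gC_g^+(1+\Lambda_{\min,0})\lambda_{\max,2}^{1/2}}
    {(N\lambda_{\min,0}\Lambda_{\min,0})^{1/2}} .
\end{gather*}
Here $C_\mu$ and $C_\Delta$ are the largest Lipschitz constants of
$\mu_a(\cdot,\theta',0)$ and $\mathcal C_a(\cdot,\theta')$ over
$a\in\{0,1,2\}$, and $C_g$, $C_g^+$ are those of $G_0$, $G_0^+$. The
hypothesis of~\cite[Theorem~1]{MFP} is
\begin{equation}\label{eq:old}
  \norm w<\rho\norm x,\qquad
  \rho=\frac{\Lambda_{\min,1}}{\lambda_{\max,0}}
       \sqrt{\frac{\lambda_{\min,0}}{\lambda_{\max,2}}} .
\end{equation}
Its conclusion is that $B_\infty(\theta^\star,\eps)$ is a strong basin
for all large $N$ whenever
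\[
  0\le\eps<\tilde\eps_0=
  \frac{(\lambda_{\max,2}/\lambda_{\min,0})^{1/2}\,
        \norm x\,(\rho\norm x-\norm w)}
       {\alpha^\star\norm x^2+\beta^\star\norm x\norm w
        +\gamma^\star\norm{x^\star}} .
\]

Since $\mathcal C_0(\theta_i^\star,\theta_i^\star)\ge2\nu_{0,i}$, one
always has $\lambda_{\min,0}\le0$. Thus $\rho$ is never a positive real
number, \eqref{eq:old} never holds, and the printed theorem is vacuous.
The Gramian bounds of~\cite[Lemma~4]{MFP} and the discussion following
the theorem indicate that
$\nu_{a,i}=\mu_a(\theta_i^\star,\theta_i^\star,0)$ is meant. We adopt
this reading.

\begin{proposition}[Failure of the original radius]\label{prop:false}
Let $\phi$ be smooth, even and supported in $[-1,1]$, with $\phi(0)>0$.
Place $M\ge2$ spikes of amplitude $1$ at $8,16,\dots,8M$, and take
$T=16(M+1)$, $\Theta=[1,3]$ and all $\theta_i^\star=2$. Consider either
of the following cases.
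\begin{enumerate}
\item[(a)] $g(\theta,t)=\phi(t/\theta)$, each spike forms its own group,
$M$ is a large enough constant, and $-w$ is the last column of
$G_0^\star$.
\item[(b)] $g(\theta,t)=e^\theta\phi(t)$, $p=1$ and $w=0$.
\end{enumerate}
For all large $N$, the assumptions of~\cite{MFP} hold,
including~\eqref{eq:old}, and $\tilde\eps_0$ exceeds a positive constant
independent of $N$. Yet $\nabla^2\Loss(\theta^\star)$ is not positive
definite.
\end{proposition}

\begin{proof}
Kernels whose centers are at least $\Delta=8$ apart have disjoint
supports. Hence $\mathcal C_a=0$, $C_\Delta=0$, and the columns of $G_0$
are orthogonal. For large $N$, their squared norms are of order $N$,
uniformly in $\theta$. As $\partial_ag$ is bounded for $a\le3$, we get
$C_\mu=O(N)$, $C_g=O(N^{1/2})$ and $C_g^+=O(N^{-1/2})$.

The energies $E_a=\int\partial_ag(2,t)^2\,dt$ are positive for $a\le2$.
In case~(a), this holds because $\partial_ag(2,2y)$ is a nonzero
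multiple of $\phi$, $y\phi'$ and $(y^2\phi')'$, respectively. The
Riemann sums defining $\mu_a$ converge uniformly in the shift, and an
autocorrelation is largest in modulus at shift zero. So
$\nu_{a,i}\sim NE_a/T$, which gives
\[
  \alpha^\star,\beta^\star,\gamma^\star=O(1),\qquad
  \frac{\lambda_{\max,2}}{\lambda_{\min,0}}\to\frac{2E_2}{E_0},\qquad
  \rho\to\rho_\infty=\frac{E_1}{\sqrt{8E_0E_2}} .
\]
The limit $\rho_\infty$ does not depend on $M$. In case~(a),
$\norm w/\norm x\to(M-1)^{-1/2}$, which is below $\rho_\infty$ once
$M>1+\rho_\infty^{-2}$. In case~(b), the ratio is zero.
Thus~\eqref{eq:old} holds for large $N$. Since $\norm x$ and
$\norm{x^\star}$ are of order $\sqrt N$, we also have
$\liminf_N\tilde\eps_0>0$.

In case~(a), $x$ is the sum of the first $M-1$ columns of $G_0^\star$,
so $\Loss(2,\dots,2,\theta_M)=0$ for every $\theta_M$. In case~(b), the
range of $G_0$ does not depend on $\theta$, so $\Loss=0$ everywhere. In
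both cases a diagonal entry of $\nabla^2\Loss(\theta^\star)$ vanishes.
\end{proof}

The two cases correspond to two steps of the sketch in~\cite{MFP}.
Lemma~2 there bounds the curvature of every group from below using the
total energy $\norm x^2$, although noise can erase a single group. The
Hessian formula there contains $G_1^\top G_1$ without the projection
onto the orthogonal complement of the range of $G_0$, and so counts as
curvature a change of shape that the amplitudes can absorb.

\paragraph*{Necessity of the new quantities.}
Let $w=0$ and $\theta=\theta^\star$, so that $r=0$ and
$\eta=\eta^\star$. Differentiating $G_0^\top r=0$ gives
$G_0^\top\dot r=0$, and~\eqref{eq:hessian} becomes
\[
  N\,v^\top\nabla^2\Loss(\theta^\star)\,v
  =\min_h\norm{G_0^\star h+G_1^\star V\eta^\star}^2 .
\]
If this form is positive definite, the map
$(h,v)\mapsto G_0^\star h+G_1^\star V\eta^\star$ is injective. Then
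$\emin>0$, and~\eqref{eq:sigma} holds with some $\sigma>0$.
Theorem~\ref{thm:main} therefore applies to every noiseless instance
that has a strong basin.

\paragraph*{Sharpness of Theorem~\ref{thm:main}.}
Fix $0<\sigma\le1/\sqrt2$, $A\ge1$ and $\omega\ge0$. Let $N=4$, $p=M=2$,
$\Theta=[-1,1]$, $\theta^\star=0$ and $\eta^\star=(1,A)$. In the
standard basis of $\R^4$, take
\[
  G_0(\theta)=\big[\,e_1+\sigma\theta_1e_2+\tfrac12\theta_1^2e_3,\ \
  e_4-\theta_2e_3\,\big],\qquad w=\omega e_3 .
\]
This dictionary comes from an even kernel. Indeed, choose the two
locations so that the eight distances $|u_n-t_{i,1}|$ are distinct, give
$g(\theta,t)$ the required value when $|t|$ is near one of them, and set
it to zero elsewhere. Here $\emin=1$, inequality~\eqref{eq:sigma} holds
with the given $\sigma$, and the Frobenius norm shows that $K_1=K_2=2$
are admissible on $\Omega=\Theta^2$.

At $\theta=(0,\eps)$ one finds $\eta_1=1$ and
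$r=\frac{\omega+A\eps}{1+\eps^2}(e_3+\eps e_4)$. For $v=(1,0)$, the
columns of $G_1V=[\sigma e_2,0]$ are orthogonal to $x$ and to the range
of $G_0$, so the normal equations give $\dot\eta=0$.
By~\eqref{eq:hessian},
\[
  N\,v^\top\nabla^2\Loss(0,\eps)\,v
  =\sigma^2-\frac{\omega+A\eps}{1+\eps^2}.
\]
Strong convexity thus fails at $\theta^\star$ when $\omega=\sigma^2$,
while Theorem~\ref{thm:main} allows every $\omega<\sigma^2/8$. Without
noise, it fails at distance $\eps=2\sigma^2/A$,
while~\eqref{eq:radius} gives $\eps_0\ge\sigma^2/(27A)$. On this family,
both bounds have the right order in the conditioning $\sigma$ and in the
dynamic range $A$.

\section{Conclusion}

The radius of~\cite[Theorem~1]{MFP} does not hold, because it ignores
the weakest group and the overlap between kernels and their derivatives.
Theorem~\ref{thm:main} replaces it by an explicit radius that is valid
for every sample size, and Corollary~\ref{cor:coherence} expresses this
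radius through separation and coherence. The proof of the theorem uses
only the product rule, the normal equations, and the mean value and
Cauchy--Schwarz inequalities. The bounds are for worst-case noise, and
we have not examined how much they improve when the noise is random.

\end{document}
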